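# Nearly Optimal Conditional Mutual Information for VC Classes at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds based on the conditional mutual information (CMI) would yield the optimal sample complexity of a class of VC dimension $d$ if some accurate algorithm revealed only $O(d)$ nats about which $n$ examples it was trained on. For algorithms that fit the training data, the best published bound is $O(d\log(n/d))$, and proper algorithms cannot do better. We prove that every VC class has a consistent algorithm with CMI $O(d(\log\log(n/d))^2)$. The bound concerns the entire output classifier, holds for every realizable supersample, and comes with an exponential tail for the conditional information density. We then obtain the same bound for arbitrary labels, at the optimal first-order excess loss. If the best loss in the class is at least $(d/n)^{1-c}$ for a fixed $c>0$, then $O(d)$ nats suffice, and single-draw CMI bounds give the minimax rate up to a constant factor. The conjectured bound $O(d)$ for noiseless labels remains open, by a factor of $(\log\log(n/d))^2$.

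## I. Introduction

A randomized learning algorithm turns $n$ labeled examples, drawn independently from an unknown distribution $P_Z$, into a classifier $W$. Its population loss $L_{P_Z}(W)$ is compared with the smallest loss $L^*$ in a class $\mathcal H$ of Vapnik–Chervonenkis (VC) dimension $d$. The best possible guarantee is known [1], [2]: with probability at least $1-\delta$,

$$
L_{P_Z}(W)-L^*=O\left(\sqrt{\frac{L^*\,(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right).\tag{1}
$$

Information-theoretic bounds explain generalization by how little $W$ reveals about the training data. In the setting of Steinke and Zakynthinou [3], a random vector $S$ selects the training data from a supersample $\tilde Z$ of $2n$ examples, and the average generalization error is controlled by the conditional mutual information (CMI) $I(W;S|\tilde Z)$. Hellström and Durisi [4] obtained PAC-Bayesian and single-draw bounds in this setting through the conditional information density. In these bounds, and in fast-rate versions such as [5], the information term takes the place of $d$. To recover (1) from them, one needs an algorithm that fits the data well and reveals about $d$ nats.

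*Prior Work:* The unconditional mutual information used in [6] cannot serve this purpose, even for thresholds [7]. The CMI does better: an empirical risk minimizer that breaks ties by a fixed well-ordering has CMI $O(d\log(n/d))$ [3]. Steinke and Zakynthinou asked whether the logarithm can be removed [8].

Haghifam, Dziugaite, Moran, and Roy [9], [10] used the lower bound of [11] to show that, in the realizable setting, it cannot be removed for proper algorithms, whose output lies in $\mathcal H$. They conjectured that an improper algorithm achieves CMI $O(d)$ with training loss $O(d/n)$ [9, Conj. 2]. This holds for classes with a stable compression scheme of size $O(d)$ [10], but such schemes need not exist [12].

Optimal average bounds have been obtained by changing the information measure, for example to a chained CMI [13] or a leave-one-out evaluated CMI [14]. The closest result is due to Hanneke and Wang [15]. They achieve *evaluated* CMI $O(d)$ in the realizable setting. That quantity counts only what the losses on the supersample reveal, and [15] leaves the question for the classifier itself open. To our knowledge, $O(d\log(n/d))$ is still the best published bound on the CMI of a consistent algorithm for a general VC class.

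*Contributions:* We prove two main results.

- Every VC class has a consistent algorithm with CMI $O(d(\log\log(n/d))^2)$ (Theorem 2). This reduces the gap to the conjecture of [9] exponentially, and separates improper from proper algorithms.
- For arbitrary labels and each $\theta\in(0,1/2]$, CMI $O(d\log^2(1/\theta))$ suffices for excess training loss $O(\sqrt{L_z^*d/n}+(d/n)^{1-\theta})$, where $L^*_z$ is the smallest training loss in $\mathcal H$ (Theorem 3). This yields (1) at every noise level with $d$ replaced by $d(\log\log(n/d))^2$. For fixed $\theta$, it yields (1) itself whenever $L^*\ge(d/n)^{1-2\theta}$.

Both results bound the conditional $\alpha$-mutual information of order two, and hence apply in the average, PAC-Bayesian, and single-draw scenarios.

The main tool is Theorem 1. Roughly, it says that a choice among $M$ outcomes, made from a hidden subsample of rate $p$, reveals only $O(\log M/\log(1/p))$ nats about $S$. We design a majority vote in which the frequently misclassified examples form layers of rapidly decreasing size. Each layer is sampled at a rate for which this ratio is $O(d)$ per voter.

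Several ingredients have precedents. Theorem 1 rests on hypercontractivity [16] for the erasure channel, studied in [17], and is analogous to privacy amplification by subsampling [18]. The well-ordering comes from [3], and the vote is related to boosting by majority [19] and to the algorithm of [20]. In the agnostic setting, we discard the mistakes of a reference classifier as in [21], exploit disagreement among nearly optimal hypotheses in the spirit of [22], and use exponential weights along a chain of nets (see [23], [24]).

## II. Preliminaries

*The CMI Setting:* Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $1\le d\le n$. We use the zero-one loss. The training loss of $w$ on $z=(z_1,\dots,z_n)$ is $L_z(w)$. We set $L_z^*=\min_{h\in\mathcal H}L_z(h)$ and $L^*=\inf_{h\in\mathcal H}L_{P_Z}(h)$. A sequence of examples, or a distribution, is *realizable* if some $h\in\mathcal H$ has zero loss on it.

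A supersample is a sequence $\tilde z$ of $2n$ examples. The vector $S$ is uniform on $\{0,1\}^n$, and the training set $z(S)$ has entries $\tilde z_{i+S_in}$. We write $\tilde Z$ and $Z(S)$ when the supersample is drawn i.i.d. from $P_Z$.

All classes are given a fixed well-ordering, to which the word "first" refers and by which all ties are broken. Statements about a fixed $\tilde z$ involve only finite probability spaces. For statements about $\tilde Z$, we make the usual assumption that the algorithm is measurable, which holds for countable classes of measurable classifiers.

Logarithms are natural unless a base is shown, and $C$ denotes a universal constant whose value may change. Throughout,

$$
r=n/d,\qquad g=\log(2er).
$$

*Information Measures:* The conditional information density is

$$
\imath(W,S|\tilde Z)=\log\frac{P(W|Z(S))}{P(W|\tilde Z)},
$$

and its mean is the CMI. For a fixed supersample and nonnegative weights $P(w|z)$, define

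$$
\Lambda(\tilde z)=\sum_w\big\|P(w|z(S))\big\|_2,\qquad\text{where }\|X\|_\alpha=(\mathbb E|X|^\alpha)^{1/\alpha}.
$$

The conditional $\alpha$-mutual information used in [4] equals $\log\mathbb E[\Lambda(\tilde Z)^2]$ for $\alpha=2$. As a function of the weights, $\Lambda$ is monotone, homogeneous, and subadditive. By the triangle inequality, it does not increase when a deterministic map is applied to the output.

*Useful Results:* We rely on the following published facts.

**Lemma 1.**

(a) (Sauer [25].) For $R\ge1$, the class $\mathcal H$ induces at most $(eR)^d$ labelings on any set of at most $dR$ examples.

(b) (Haussler [26].) Let $\epsilon\in(0,1]$. If the members of $\mathcal N\subseteq\mathcal H$ pairwise disagree with probability at least $\epsilon$ under some distribution, then $|\mathcal N|\le e(d+1)(2e/\epsilon)^d$.

(c) (Talagrand; see [27, Thm. 5.2.16 and Prop. 2.5.2].) Let $X$ have independent coordinates in $[0,1]$, and let $\Phi$ be convex and $\sigma$-Lipschitz in the Euclidean norm. Then $\mathbb E e^{\lambda(\Phi(X)-\mathbb E\Phi(X))}\le e^{C\lambda^2\sigma^2}$ for all real $\lambda$.

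The first empirical risk minimizer is determined by its labeling of $\tilde z$. Hence it has $\Lambda(\tilde z)\le e^{dg}$, which is the argument of [3]. This proves Theorems 2 and 3 when $r$ is bounded. In their proofs and supporting lemmas, we therefore assume that $r$ exceeds a sufficiently large universal constant.

A *subsample of rate $p$* is a set $J\subseteq[n]$ that contains each index with probability $p$, independently of the other indices and of $S$. Its *trace* is

$$
T=\{i+S_in:i\in J\}\subseteq[2n].
$$

Knowing $T$ is the same as knowing $J$ and $(S_i)_{i\in J}$.

**Lemma 2.** Fix $A\subseteq[2n]$ and let $Y=|A\cap T|$. Then $\mathbb EY=p|A|/2$ and $\mathbb P[Y=0]\le e^{-\mathbb EY}$. Moreover, for $u\in(0,1]$ and $x>0$,

$$
\mathbb P\big[\,|Y-\mathbb EY|>u\,\mathbb EY+x/u\,\big]\le2e^{-x}.
$$

*Proof:* The variable $Y$ is a sum of $n$ independent Bernoulli variables, which gives the first two claims. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\pm u(Y-\mathbb EY)}\le e^{u^2\mathbb EY}$. Markov's inequality gives the last claim. ∎

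A bound on $\Lambda$ controls all three scenarios of [4]. The next proof uses a special case of the Hölder-based inequality in [4, Sec. IV-C], which builds on [28].

**Lemma 3.** Suppose that an algorithm has $2\log\Lambda(\tilde Z)\le B$ almost surely. Then $I(W;S|\tilde Z)\le B$, and each of the following holds with probability at least $1-\delta$:

$$
\imath(W,S|\tilde Z)\le B+2\log\frac1\delta,\tag{2}
$$

$$
D(P_{W|\tilde ZS}\,\|\,P_{W|\tilde Z})\le B+4\log\frac2\delta,\tag{3}
$$

$$
\Big|\sqrt{L_{P_Z}(W)}-\sqrt{L_{Z(S)}(W)}\Big|\le C\sqrt{\frac{B+\log(2/\delta)}{n}}.\tag{4}
$$

*Proof:* Fix $\tilde z$ and let $Q(w)=\|P(w|z(S))\|_2/\Lambda$. The variational bound on mutual information and Jensen's inequality give

$$
I(W;S)\le\log\mathbb E\,\frac{P(W|z(S))}{Q(W)}=2\log\Lambda .
$$

For an event $\mathcal E$ with fibers $\mathcal E_w=\{s:(w,s)\in\mathcal E\}$, the Cauchy–Schwarz inequality gives

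$$
\mathbb P[\mathcal E]\le\Lambda\max_w\sqrt{P_S[\mathcal E_w]}.\tag{5}
$$

The fibers of $\{\imath>B+x\}$ have probability at most $e^{-B-x}$, by Markov's inequality. Hence $\mathbb P[\imath>B+x]\le e^{-x/2}$, which proves (2). Integrating this tail gives $\mathbb Ee^{(\imath-B)/4}\le2$. Jensen's inequality over $W$, followed by Markov's inequality, then gives (3).

Let $L$ and $L'$ be the losses of a fixed $w$ on the selected and unselected halves of $\tilde z$. Their sum does not depend on $S$. Also, $n(L'-L)$ is a sum of at most $n(L+L')$ independent random signs. By Hoeffding's inequality, $|L'-L|\le\sqrt{2x(L+L')/n}$ except with probability $2e^{-x}$, and this implies $|\sqrt{L'}-\sqrt L|\le\sqrt{2x/n}$. Taking $x=B+\log(8/\delta^2)$ and using (5), we obtain this inequality for $w=W$ with probability at least $1-\delta/2$.

Finally, an average $\bar Y$ of $n$ i.i.d. Bernoulli variables satisfies

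$$
\mathbb P\Big[\big|\sqrt{\bar Y}-\sqrt{\mathbb E\bar Y}\big|>\sqrt{x/n}\Big]\le2e^{-x}.\tag{6}
$$

This follows from the Chernoff bound, since the binary relative entropy between $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. The unselected half of $\tilde Z$ is independent of $W$. Thus (6) applies to $L'$ given $W$, and (4) follows. ∎

## III. Bounds for the Realizable Setting

### A. An Inequality for Hidden Subsamples

The following theorem accounts for several subsamples at once. Each is charged only for the outcomes that remain possible after the preceding ones are fixed.

**Theorem 1.** Let $J_0,\dots,J_{m-1}$ be independent subsamples with rates $0<p_j\le(m+1)^{-4}$ and traces $T_j$. For each $w$ in a finite set, let $K(w)\ge0$ be a function of $(S,J_0,\dots,J_{m-1})$. Assume the following.

(i) For each $j<m$, given any value of $T_{<j}=(T_0,\dots,T_{j-1})$, all but at most $M_j$ of the variables $K(w)$ vanish almost surely.

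(ii) Given any value of $T_{<m}$, we have $\sum_w\mathbb E[K(w)^{m+2}\mid T_{<m}]^{1/(m+2)}\le\Gamma$.

Then

$$
\log\sum_w\big\|\mathbb E[K(w)|S]\big\|_2\le\log\Gamma+3\sum_{j=0}^{m-1}\frac{\log M_j}{\log(1/p_j)}.\tag{7}
$$

*Proof:* We first consider a single subsample $J$ of rate $p\le(m+1)^{-4}$, with trace $T$. We allow some coordinates of $S$ to be constant, the others being independent and uniform. Let $2\le\alpha\le m+1$, and set

$$
q=\Big\lfloor\tfrac12\log_2\tfrac1p\Big\rfloor,\qquad q'=\frac q{q-1},\qquad a=\frac{\alpha^2}{\alpha^2-1}.
$$

Then $q\ge2$, $q\ge\frac13\log(1/p)$, and $p2^q\le\alpha^{-2}$. We claim that every $G\ge0$ satisfies

$$
\big\|\mathbb E[G(S)|T]\big\|_q\le\|G(S)\|_a.\tag{8}
$$

For one constant coordinate, this is trivial. For one uniform coordinate, normalize $G$ so that its values are $1\pm x$, with $|x|\le1$. The $q$th power of the left side is

$$
1+p\sum_{i\ge1}\binom q{2i}x^{2i}\le1+p2^qx^2\le1+(a-1)x^2.
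$$

Since $1<a<2$, all coefficients $\binom a{2i}$ are nonnegative, so $\mathbb EG^a\ge1+a(a-1)x^2/2$. Bernoulli's inequality now gives $\|G\|_a^q\ge1+(a-1)x^2$, as required.

For several coordinates, split $S=(S',S'')$ and $T=(T',T'')$ into two independent blocks, and let $H(s',T'')=\mathbb E[G(s',S'')|T'']$. By induction and by Minkowski's inequality, which applies because $q\ge a$,

$$
\big\|\mathbb E[G|T]\big\|_q\le\big\|\,\|H\|_{a,S'}\big\|_{q,T''}\le\big\|\,\|H\|_{q,T''}\big\|_{a,S'}\le\|G\|_a .
$$

Here the second subscript names the variable being averaged. This proves (8).

Next, we show that every nonnegative function $F$ of $(S,J)$ satisfies

$$
\big\|\mathbb E[F|S]\big\|_\alpha\le\big\|\mathbb E[F^{\alpha+1}|T]^{1/(\alpha+1)}\big\|_{q'}.\tag{9}
$$

Let $b=(\alpha+1)/\alpha$, so that $ab=\alpha/(\alpha-1)$. For $G(S)\ge0$, two applications of Hölder's inequality give

$$
\mathbb E[GF]\le\big\|\mathbb E[G^b|T]^{1/b}\big\|_q\,\big\|\mathbb E[F^{\alpha+1}|T]^{1/(\alpha+1)}\big\|_{q'}.
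$$

The first factor is at most $\|\mathbb E[G^b|T]\|_q^{1/b}$, which by (8) is at most $\|G\|_{ab}$. Taking the supremum over $\|G\|_{ab}\le1$ proves (9).

To finish, define

$$
K_j(w)=\mathbb E[K(w)\mid S,J_0,\dots,J_{j-1}],\qquad N_j(w)=\mathbb E[K_j(w)^{j+2}\mid T_{<j}]^{1/(j+2)}.
$$

Given $T_{<j}$, the coordinates of $S$ are independent, and each is constant or uniform. We may thus apply (9) conditionally, with $J=J_j$, $F=K_{j+1}(w)$, and $\alpha=j+2$. Summing over the at most $M_j$ relevant values of $w$ and using Hölder's inequality, we obtain

$$
\sum_wN_j(w)\le M_j^{1/q}\,\mathbb E\Big[\sum_wN_{j+1}(w)^{q'}\,\Big|\,T_{<j}\Big]^{1/q'}\le M_j^{1/q}\max_{T_j}\sum_wN_{j+1}(w).
$$

Iterating over $j$ and using (ii) gives (7). ∎

### B. A Layered Majority Vote

Define scales and sampling rates by

$$
R_0=2r,\qquad R_{j+1}=R_j^{3/4},\qquad p_j=R_j^{-1/2}.
$$

Let $k_*$ be the largest $k$ with $R_k\ge g^{48}$. Since $\log R_k=(3/4)^k(g-1)$, for large $r$ we have

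$$
\log g\le k_*\le4\log g,\qquad R_{k_*}<g^{64}.\tag{10}
$$

For $0\le k\le k_*$, the *layered vote of depth $k$* proceeds as follows, with $t=2k+1$.

1. Draw independent subsamples $J_0,\dots,J_{k-1}$ with rates $p_0,\dots,p_{k-1}$. A *last set* $J_k\subseteq[n]$ is supplied separately.
2. For $l=1,\dots,t$, let $h_l$ be the first hypothesis that meets the following constraint for every $j\in\{0,\dots,k\}$: it is correct on each example indexed by $J_j$ that at least $j$ of $h_1,\dots,h_{l-1}$ have misclassified. Abort if no such hypothesis exists.
3. Output the pointwise majority of $h_1,\dots,h_t$.

An example indexed by $J_j$ is misclassified by at most $j$ voters. In particular, the output is correct on the last set. The vote does not abort if some hypothesis is correct on all of $J_0\cup\dots\cup J_k$.

We call $\mathbf h=(h_1,\dots,h_t)$ the *transcript*. For a fixed supersample, let $A_j(\mathbf h)\subseteq[2n]$ be the set of positions misclassified by at least $j$ voters. The transcript is *regular* if $|A_j(\mathbf h)|\le dR_j$ for all $0\le j\le k$. Aborted runs produce no transcript and contribute nothing to $\Lambda$.

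**Lemma 4.** Fix any supersample, and let the last set be chosen by any rule, possibly random and data-dependent. Set $M_j=(eR_j)^{dt}$.

(a) At most $M_0=e^{tdg}$ transcripts can occur. For $j\le k$, given any value of $T_{<j}$, at most $M_j$ regular transcripts can occur.

(b) The sum of $\|P(\mathbf h|z(S))\|_2$ over the irregular transcripts is at most $1$.

*Proof:* Fix $T_{<j}$ and $h_1,\dots,h_{l-1}$. These determine constraints $0,\dots,j-1$ in round $l$. They also determine the set $A$ of positions misclassified by at least $j$ of the previous voters.

Constraints $j,\dots,k$ concern only positions in $A$. Thus any hypothesis that meets constraints $0,\dots,j-1$ and agrees with $h_l$ on $A$ meets all the constraints. It follows that $h_l$ is the first such hypothesis, and so it is determined by its labeling of $A$.

If $j=0$, or if the transcript is regular, then $|A|\le dR_j$. By Lemma 1(a), there are at most $(eR_j)^d$ choices in each round. This proves (a).

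An irregular $\mathbf h$ has $|A_{j+1}(\mathbf h)|>dR_{j+1}$ for some $j<k$. It can occur only if $T_j$ misses the fixed set $A_{j+1}(\mathbf h)$. By Lemma 2,

$$
\mathbb E\,P(\mathbf h|z(S))\le e^{-p_jdR_{j+1}/2}=e^{-dR_j^{1/4}/2}\le e^{-dg^{12}/2}.
$$

Since $\|X\|_2\le\sqrt{\mathbb EX}$ for $0\le X\le1$, the sum in (b) is at most $e^{tdg-dg^{12}/4}\le1$. ∎

### C. Information and Generalization Bounds

**Theorem 2.** For every class of VC dimension at most $d$ and every $n\ge d$, there is an algorithm that always has zero training loss on realizable data and that satisfies, for every realizable supersample,

$$
2\log\Lambda(\tilde z)\le Cd\Big(\log\log\frac{2en}{d}\Big)^2.\tag{11}
$$

*Proof:* Run the layered vote with $k=k_*$ and last set $[n]$. On realizable data it never aborts, and its output is correct on every training example.

Apply Theorem 1 with $m=k$. For each regular $\mathbf h$, let $K(\mathbf h)$ be the indicator that the transcript is $\mathbf h$. The rates satisfy $p_j\le g^{-24}\le(k+1)^{-4}$. Lemma 4(a) gives assumption (i), and it gives assumption (ii) with $\Gamma=M_k$. Moreover,

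$$
3\,\frac{\log M_j}{\log(1/p_j)}=6dt\,\frac{\log(eR_j)}{\log R_j}\le12dt.\tag{12}
$$

The output is a function of the transcript. Adding the irregular transcripts by Lemma 4(b) and using (10), we get

$$
\Lambda(\tilde z)\le1+\exp\big(12dtk+dt(1+64\log g)\big)\le\exp(Cd\log^2g).\qquad\blacksquare
$$

The algorithm makes $O(\log\log(n/d))$ calls to an oracle that returns the first consistent hypothesis. The bound also holds if all voters are published. The subsamples, however, are not part of the output.

**Corollary 1.** Let $P_Z$ be realizable, and let $B$ be the right side of (11). The algorithm of Theorem 2 satisfies $I(W;S|\tilde Z)\le B$, the single-draw bound (2), and the PAC-Bayesian bound (3). With probability at least $1-\delta$,

$$
L_{P_Z}(W)\le C\,\frac{d(\log\log(2en/d))^2+\log(2/\delta)}{n}.
$$

*Proof:* Apply Lemma 3, and set the training loss to zero in (4). ∎

For comparison, every consistent algorithm has $\mathbb EL_{P_Z}(W)\le I(W;S|\tilde Z)/(n\log2)$ [3]. The minimax lower bound of order $d/n$ therefore forces CMI $\Omega(d)$ in the worst case. For proper algorithms, the lower bound of [11] forces $\Omega(d\log(n/d))$, by the argument of [9].

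## IV. Bounds for the Agnostic Setting

For arbitrary labels, we first compute a reference classifier, which stays hidden. We then run the layered vote on examples that it classifies correctly.

Let $\mathcal M\supseteq\mathcal H$ consist of all majorities of three members of $\mathcal H$. Its VC dimension is at most $17d$, by Lemma 1(a) and the inequality $(17e)^3<2^{17}$. In Lemma 5 and in the proof of Theorem 3, we replace $d$ by $17d$, so that $d$ bounds the dimension of both classes. This affects only constants. We write $\operatorname{err}(f)=nL_z(f)$ and $\tau=nL_z^*$.

### A. The Reference Classifier

**Lemma 5.** Let $R\ge g^{16}$, and let $J$ be a subsample of rate $p=R^{-1/4}$ with trace $T$. There is a randomized map from $(J,z)$ to $f\in\mathcal M$ with the following properties.

(a) For every $z$, with probability at least $1/4$,

$$
\operatorname{err}(f)\le\tau+C\sqrt{d(\tau+dR)}.
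$$

(b) For every $\tilde z$, there is a set of *typical* traces, of probability at least $1-e^{-dg^3}$, such that the following holds. Given a typical $T$ and the values of any further fixed set of coordinates of $S$,

$$
\sum_f\big\|P(f|J,z(S))\big\|_\alpha\le e^{C\alpha d}\qquad\text{for all }\alpha\ge1.
$$

*Proof:* **Typical traces.** Let $E(f)\subseteq[2n]$ be the error set of $f$. Put $\langle A\rangle=|A\cap T|/p$ and $\zeta=d\sqrt R$. Call $T$ typical if every set $A$ of the form $E(f)$ or $E(f)\triangle E(f')$, with $f,f'\in\mathcal M$, satisfies

$$
\Big|\langle A\rangle-\frac{|A|}2\Big|\le p\Big(\frac{|A|}2+dR\Big),\qquad|A|\le4\langle A\rangle+8\zeta.\tag{13}
$$

Apply Lemma 2 with $x=dR^{1/4}$, once with $u=p$ and once with $u=1/2$. There are at most $2e^{2dg}$ such sets, so $T$ is atypical with probability at most $8e^{2dg-dg^4}\le e^{-dg^3}$.

**Construction.** Define

$$
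\hat e(f)=\langle E(f)\rangle,\qquad\rho(h,h')=\langle E(h)\triangle E(h')\rangle.
$$

Both can be computed from the examples indexed by $J$. For each labeling of these examples induced by $\mathcal H$, keep the first hypothesis that induces it. Let $h_0$ minimize $\hat e$ among the kept hypotheses, and set $\mu=\hat e(h_0)+dR$. Let $\mathcal V$ consist of the kept hypotheses with $\hat e(h)\le\hat e(h_0)+3p\mu$.

If some $f\in\mathcal M$ has $\hat e(f)\le\hat e(h_0)-2p\mu$, return the first such $f$. We call this an *early return*.

Otherwise, we show that $\mathcal V$ has small nets. For $h,h'\in\mathcal V$, let

$$
\rho_0(h,h')=\big\langle E(h_0)\cap(E(h)\triangle E(h'))\big\rangle.
$$

The majority $f$ of $h_0,h,h'$ satisfies

$$
\hat e(f)=\tfrac12\big(\hat e(h)+\hat e(h')-\rho(h,h')\big)+\rho_0(h,h').
$$

Since there was no early return, it follows that

$$
\rho(h,h')\le2\rho_0(h,h')+10p\mu.\tag{14}
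$$

The $\rho$-diameter of $\mathcal V$ is at most $4\mu$. Set $\epsilon_i=4\mu\,16^{-i}$, and let $i_*\ge1$ be the first index with $\epsilon_{i_*}\le\zeta$. Let $\mathcal N_0=\{h_0\}$. For $1\le i\le i_*$, greedily choose a maximal $\mathcal N_i\subseteq\mathcal V$ with pairwise distances greater than $\epsilon_i$.

If $16^{-i}\ge5p$, then (14) shows that distinct members of $\mathcal N_i$ have $\rho_0>\mu16^{-i}$. As $\hat e(h_0)\le\mu$, they disagree on more than a fraction $16^{-i}$ of the sampled errors of $h_0$. Lemma 1(b) gives $\log|\mathcal N_i|\le7di$. (If $h_0$ has no sampled errors, then $|\mathcal N_i|=1$.) For the remaining $i$, we have $2^{-i}<(5p)^{1/4}\le3/(2g)$ and $\log|\mathcal N_i|\le dg$. Therefore,

$$
\sum_{i=1}^{i_*}2^{-i}\log|\mathcal N_i|\le14d+3d=17d.\tag{15}
$$

Form a tree with levels $\mathcal N_0,\dots,\mathcal N_{i_*}$ by attaching each node of level $i$ to a node of level $i-1$ within distance $\epsilon_{i-1}$. The leaves are the nodes of level $i_*$, and nodes with no leaf below them are deleted. A leaf is within $2\epsilon_{i-1}$ of its ancestor at level $i-1$. For a fixed supersample, the tree is determined by $T$.

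Let $F(v)$ be the smallest value of $\operatorname{err}$ among the leaves below $v$. Starting at the root, move from level $i-1$ to a child $c$ with probability proportional to $e^{-\beta_iF(c)}$, where

$$
\beta_i=2^i\sqrt{d/\mu}.
$$

Return the leaf that is reached.

**Proof of (a).** Use (13) for the supersample $(z,z)$, for which $|E(f)|/2=\operatorname{err}(f)$. Suppose that $T$ is typical, and let $h^*$ be an empirical risk minimizer in $\mathcal H$. Then

$$
(1-p)(\tau+dR)\le\mu\le\hat e(h^*)+dR\le(1+p)(\tau+dR).\tag{16}
$$

After an early return,

$$
(1-p)(\operatorname{err}(f)+dR)\le(1-2p)\mu\le(1-p)(\tau+dR),
$$

so $\operatorname{err}(f)\le\tau$.

Otherwise, (16) gives $\hat e(h^*)+dR\le(1+3p)\mu$, so the kept hypothesis that agrees with $h^*$ on $J$ lies in $\mathcal V$. Some leaf is therefore within distance $\zeta$ of $h^*$. By (13), this leaf has at most $\tau+6\zeta$ training errors.

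Under a distribution proportional to $e^{-\beta F}$ on $N$ points, the mean of $F$ is at most $\min F+(\log N)/\beta$. By (15), the total increase of $F$ along the walk, which is nonnegative, has mean at most $17\sqrt{\mu d}$. With conditional probability at least $1/2$, we thus have

$$
\operatorname{err}(f)\le\tau+6\zeta+34\sqrt{\mu d}.
$$

Together with (16), this proves (a).

**Proof of (b).** Fix $\tilde z$ and a typical $T$. An early return is deterministic given $T$, so we only need to consider the walk.

Let $h$ be a leaf below a node $v$ of level $i-1$. Since $\zeta<\epsilon_{i-1}$, (13) gives $|E(h)\triangle E(v)|\le16\epsilon_{i-1}$. The difference $\operatorname{err}(v)-\operatorname{err}(h)$ is an affine function of the selection vector $s$, which we extend to $[0,1]^n$. Its gradient has squared norm at most $2|E(h)\triangle E(v)|\le32\epsilon_{i-1}$. Hence, for each child $c$ of $v$, the function

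$$
\phi_c(s)=\beta_i\max_{h\text{ a leaf below }c}\big(\operatorname{err}(v)-\operatorname{err}(h)\big)
$$

is convex and has Lipschitz constant at most $46\cdot2^{-i}\sqrt d$. The same holds for $\psi_v=\log\sum_ce^{\phi_c}$.

The transition probability from $v$ to $c$ is $e^{\phi_c-\psi_v}$. Multiplying along the path to a leaf $f$ gives

$$
P(f|J,z(s))=e^{\Phi(s)-\Psi(s)},
$$

where $\Phi$ and $\Psi$ are convex and $46\sqrt d$-Lipschitz. Under the conditioning in (b), the coordinates of $S$ are independent. By the Cauchy–Schwarz inequality, Lemma 1(c), and Jensen's inequality,

$$
\|e^{\Phi-\Psi}\|_\alpha\le e^{C\alpha d}\,e^{\mathbb E[\Phi-\Psi]}\le e^{C\alpha d}\,\mathbb E\,P(f|J,z(S)).
$$

Summing over the leaves proves (b). ∎

### B. Information and Generalization Bounds

Noisier data allow a larger excess loss, and hence a shallower vote. The algorithm below chooses the depth from the data.

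**Theorem 3.** For every class of VC dimension at most $d$, every $n\ge d$, and every $\theta\in(0,1/2]$, there is an algorithm whose output on every training set $z$ satisfies, with probability one,

$$
L_z(W)\le L_z^*+C\sqrt{\frac{L_z^*d}n}+C\Big(\frac dn\Big)^{1-\theta},\tag{17}
$$

and which satisfies, for every supersample,

$$
2\log\Lambda(\tilde z)\le Cd\log^2\frac1\theta.\tag{18}
$$

*Proof:* For each $0\le k\le k_*$, we define a *trial of depth $k$*. It first selects a set $J$ and a reference classifier $f$.

- If $k<k_*$, it applies Lemma 5 with $R=R_k^{3/8}\ge g^{18}$.
- If $k=k_*$, it takes $J=[n]$ and the first empirical risk minimizer $f\in\mathcal H$.

The trial then runs the layered vote of depth $k$ over the class $\mathcal M$, with fresh subsamples $J_0,\dots,J_{k-1}$. The last set consists of the indices in $J$ on which $f$ is correct. Let $Q_k(w|z)$ be the probability that the trial does not abort and outputs $w$.

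**Information in one trial.** We claim that, for every supersample,

$$
\sum_w\|Q_k(w|z(S))\|_2\le e^{Cd(k+1)^2}.\tag{19}
$$

For $k=k_*$, the calculation in the proof of Theorem 2 applies unchanged, since Lemma 4 allows any supersample and any last set. The claim then follows from $\log g\le k_*$.

For $k<k_*$, apply Theorem 1 to the $m=k+1$ subsamples $J_0,\dots,J_{k-1},J$. All their rates are at most $g^{-4}\le(k+2)^{-4}$. For regular $\mathbf h$, set

$$
K(\mathbf h)=\mathbb 1\{T\text{ is typical}\}\;\mathbb P[\text{the transcript is }\mathbf h\mid S,J_0,\dots,J_{k-1},J].
$$

Lemma 4(a) gives assumption (i). Once all $k+1$ traces are fixed, the transcript is a function of $f$. Hence Lemma 5(b) and the triangle inequality give assumption (ii) with $\Gamma=e^{C(k+3)d}$.

By (12), each $J_j$ contributes at most $12dt$ to the right side of (7). The subsample $J$ has rate $R_k^{-3/32}$ and contributes at most $64dt$. The right side of (7) is therefore at most $Cd(k+1)^2$.

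It remains to add the omitted runs. Irregular transcripts contribute at most $1$, by Lemma 4(b). Runs with atypical $T$ contribute at most $M_0e^{-dg^3/2}\le1$. This proves (19).

**Choice of depth.** Given $z$, let

$$
\nu=\max\{\tau/d,\;r^\theta\}.
$$

Let $k=k(z)$ be the largest $k\in\{1,\dots,k_*\}$ with $\nu\le R_k^{1/2}$, or $0$ if there is none. Then

$$
k\le4\log(1/\theta),\qquad p_j\nu\le1\ \text{ for }j<k,\qquad R<\nu\ \text{ if }k<k_*.\tag{20}
$$

The first inequality holds because $k\ge1$ implies $\theta\log r\le\frac12(3/4)^k\log(2r)$. The second holds because $R_j\ge R_k$. The third follows from the maximality of $k$ and $R=R_{k+1}^{1/2}$.

**Success probability.** We show that the trial of depth $k(z)$ outputs a classifier satisfying (17) with probability at least $e^{-Cd(k+1)}$.

Suppose first that $k<k_*$. By Lemma 5(a) and (20), with probability at least $1/4$,

$$
\operatorname{err}(f)\le\tau+Cd\sqrt\nu.\tag{21}
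$$

For any $t+1$ members of $\mathcal M$, consider the set of training indices on which the first is correct and the majority of the other $t$ is wrong. There are at most $e^{(t+1)dg}$ such sets. The probability that $J$ misses one of size at least $d\sqrt R$ is at most

$$
\exp\big((t+1)dg-dR^{1/4}\big)\le1/8.
$$

So, with probability at least $1/8$, (21) holds and $J$ meets all these large sets. On this event, a vote that does not abort makes at most $\operatorname{err}(f)+d\sqrt R$ errors, because its output is correct on the last set.

If $k=k_*$, then $\operatorname{err}(f)=\tau$, and a vote that does not abort makes at most $\tau$ errors.

In both cases, the number of errors is at most $\tau+Cd\sqrt\nu$. This gives (17), since $d\sqrt\nu\le\sqrt{\tau d}+dr^\theta$. In both cases, we also have $\operatorname{err}(f)\le Cd\nu$.

The vote does not abort if $J_0,\dots,J_{k-1}$ contain no error of $f$, since $f$ then meets every constraint. These subsamples are independent of $(J,f)$. By (20), they avoid the errors of $f$ with conditional probability at least

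$$
\prod_{j<k}(1-p_j)^{Cd\nu}\ge e^{-2Cdk}.
$$

This proves the claimed success probability.

**The algorithm.** Repeat independent trials of depth $k(z)$ until one outputs a classifier satisfying (17), and return that classifier. The resulting distribution obeys

$$
P(w|z)\le\sum_{0\le k\le\min\{k_*,\,4\log(1/\theta)\}}e^{Cd(k+1)}\,Q_k(w|z)
$$

for all $w$ and $z$. Now (18) follows from (19), because $\Lambda$ is monotone, homogeneous, and subadditive. ∎

**Corollary 2.** Let $P_Z$ be arbitrary, and let $B$ be the right side of (18). The algorithm of Theorem 3 satisfies $I(W;S|\tilde Z)\le B$, as well as (2) and (3). With probability at least $1-\delta$,

$$
L_{P_Z}(W)-L^*\le C\left(\sqrt{L^*\Delta}+\Delta+\Big(\frac dn\Big)^{1-\theta}\right),\qquad\Delta=\frac{d\log^2(1/\theta)+\log(2/\delta)}n.
$$

*Proof:* The information bounds follow from Lemma 3. Apply (6) to a fixed hypothesis with population loss at most $L^*+1/n$. With probability at least $1-\delta/2$, this gives

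$$
\sqrt{L_{Z(S)}^*}\le\sqrt{L^*}+C\sqrt\Delta.
$$

On this event, (17) implies

$$
L_{Z(S)}(W)\le L^*+C\big(\sqrt{L^*\Delta}+\Delta+(d/n)^{1-\theta}\big).
$$

By (4), with probability at least $1-\delta/2$,

$$
L_{P_Z}(W)\le L_{Z(S)}(W)+C\sqrt{L_{Z(S)}(W)\,\Delta}+C\Delta.
$$

Combining the last two inequalities and using $2\sqrt{xy}\le x+y$ completes the proof. ∎

Two choices of $\theta$ are of particular interest.

- For $\theta=\min\{1/2,1/g\}$, we have $(d/n)^{1-\theta}\le ed/n$. Corollary 2 then gives (1) for all $L^*$ and $\delta$, with $d$ replaced by $d(\log\log(2en/d))^2$.
- For fixed $\theta$, the CMI is $O(d)$. Corollary 2 then gives (1), with a constant depending only on $\theta$, whenever $L^*\ge(d/n)^{1-2\theta}$.

In neither case does the algorithm need to know $L^*$ or $\delta$.

## V. Conclusion

Every VC class can be fitted to the accuracy required by the minimax rate, at every noise level, while revealing $O(d(\log\log(n/d))^2)$ nats about the selection of the training data. When the noise level exceeds $d/n$ by a fixed power of $n/d$, $O(d)$ nats suffice. The factor $\log(n/d)$ in earlier results is therefore not inherent to CMI bounds, even when the whole classifier is observed and high-probability guarantees are required.

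We have not proved the conjectured bound $O(d)$ for the realizable setting. Of the two remaining factors of $\log\log(n/d)$, one counts the voters and the other counts the layers. Whether they can be removed is open. We have also made no attempt to optimize constants or to make the agnostic algorithm computationally efficient.
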